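# A Phase Transition in the Cost of Local Edge Privacy for Bounded-Degree Block Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the order of the privacy budget needed to recover latent signal from a two-community stochastic block model with constant average degree $d$ and bias $\gamma$. Each vertex protects its own adjacency list under $\varepsilon$-edge local differential privacy, and interaction is unrestricted. Without privacy, recovery is possible exactly when $d\gamma^2>1$. We show that local privacy creates a second threshold, at $d\gamma^4=1$. Below it the required budget has order $\log n$, so no protocol improves on edge flipping by more than a constant factor. Above it the required budget has order $\log\log n$, and an explicit protocol attains this.

## 1 Introduction

In many large networks a vertex has only a few neighbours, and those links are sensitive. Local edge privacy protects them without a trusted curator. Each vertex randomizes what it reports about its adjacency list, and a budget $\varepsilon$ limits the influence of any one edge.

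Vishwanath and Hehir [1] studied the recovery of latent positions in generalized random dot-product graphs (GRDPGs) under this constraint. They showed that flipping each adjacency entry independently is nearly minimax optimal among mechanisms that randomize every pair separately. For fixed $\varepsilon$, their bounds require average degree above $\sqrt n$. Two questions remain: (i) *What budget is needed when degrees stay bounded?* (ii) *Does it help that a vertex can compute on its whole list and respond to other vertices?*

**Bounded-degree block models.** We answer both questions for the basic sparse GRDPG, the two-community block model. At bounded degree, consistent estimation is impossible even without privacy. The goal is *weak recovery*, meaning nontrivial correlation with the latent labels. This is possible exactly above the Kesten–Stigum threshold $d\gamma^2=1$ [2–4].

**Contributions.**

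- If $d\gamma^4<1<d\gamma^2$, every protocol with $\varepsilon=o(\log n)$ fails, whatever its number of rounds or running time (Theorem 2). Edge flipping succeeds with $\varepsilon=\log n+O(1)$.
- If $d\gamma^4>1$, a polynomial-time protocol succeeds with $\varepsilon=O(\log\log n)$ (Theorem 3).
- The order $\log\log n$ cannot be improved for any fixed $d$ and $\gamma$ (Theorem 2). In particular, a constant budget never suffices.

**Related Work.** Spectral clustering after edge flipping works with fixed $\varepsilon$ when degrees exceed $\sqrt n$ [5]. At logarithmic degree, edge flipping gives exact recovery with a budget of order $\log n$ [6]. The interactive power iteration of [7] also assumes degrees of roughly $\sqrt n$. Lower bounds for interactive local edge privacy are known for subgraph counting in worst-case graphs [8, 9].

With a trusted curator, constant $\varepsilon$ suffices for weak recovery once $d\gamma^2$ is a large constant [10, 11]. This is compatible with $d\gamma^4<1$, so our lower bound separates the central and local budgets by a factor of order $\log n$.

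Several ingredients are borrowed. Amplifying a random initial partition through edge-disjoint queries appears in [12, 13], at growing degree. The last stage of our protocol is a clipped, linearized belief propagation; bounded-memory versions were studied in [14]. The lower bound uses cavity fields [15]. Lemma 5 is a version of the known principle that small subgraphs of good expanders obey the spectral bound of a tree [16, 17], and its proof uses orientations in the spirit of [18].

## 2 Background

**Notation.** $A_v$ is the set of neighbours of $v$ in the graph $A$, and $\Delta_a(v)$ is the number of vertices at distance $a$ from $v$. Positive constants $c,C$ depend only on $d,\gamma$ and may change between lines.

### 2.1 Differential Privacy for Graphs

A *protocol* starts with public randomness $\tau_0$ and runs for an arbitrary finite number of steps. At step $t$, the transcript $\tau_{t-1}$ selects a speaker $v$, who publishes a message drawn from a kernel $Q_t(\cdot\mid A_v,\tau_{t-1})$. The final transcript is $\tau$. Parallel rounds can be serialized, and persistent private coins can be integrated into the kernels.

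Let $q_v^t(S)$ be the likelihood of the messages sent by $v$ up to time $t$ if its list were $S$, normalized so that $q_v^t(\emptyset)=1$. The transcript has likelihood $\prod_v q_v^t(A_v)$.

**Definition 1.** A protocol is *$\varepsilon$-edge locally differentially private* ($\varepsilon$-edge LDP) if, for all $v,k,S,t$ and all transcripts,
$$r^t_{vk}(S):=q_v^t(S\cup\{k\})/q_v^t(S)\in[e^{-\varepsilon},e^{\varepsilon}].$$

This is edge LDP in the sense of [19, 20], imposed on everything a vertex says. The budget need not be a sum of per-message budgets. The mechanisms of [1] are a special case.

### 2.2 Block Models as GRDPGs

Fix $d>1$ and $0<|\gamma|<1$. Draw $\sigma\in\{\pm1\}^n$ uniformly. Given $\sigma$, include each edge $uv$ independently with probability $\frac dn(1+\gamma\sigma_u\sigma_v)$. This is a GRDPG with sparsity $d/n$ and latent positions $(1,\sqrt{|\gamma|}\,\sigma_v)$.

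**Definition 2.** An estimator $\hat\sigma(\tau)\in\{\pm1\}^n$ achieves *weak recovery* if $\liminf_n \mathbb E|\langle\hat\sigma,\sigma\rangle|/n>0$.

## 3 Main Results

The proofs of Theorems 2 and 3 are in Appendix B.

### 3.1 The optimal privacy budget

**Theorem 1.** *Let $d\gamma^2>1$, and consider weak recovery under $\varepsilon$-edge LDP.*

1. *If $d\gamma^4<1$, it is impossible with $\varepsilon=o(\log n)$ and possible with $\varepsilon=\log n+C$.*
2. *If $d\gamma^4>1$, it is impossible with $\varepsilon\le c\log\log n$ and possible with $\varepsilon=C\log\log n$.*

The positive half of part 1 follows from the closure of the model under edge flipping [1]. With $\varepsilon=\log n+C$, the flipped graph is within $o(1)$ in total variation of a block model with $d'=d+e^{-C}$ and $d'\gamma'=d\gamma$. For large $C$ we have $d'\gamma'^2>1$, so [3, 4] apply. The other claims are Theorems 2 and 3.

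### 3.2 Lower bounds for interactive protocols

**Theorem 2.** *Suppose that either (a) $d\gamma^4<1$ and $\varepsilon=o(\log n)$, or (b) $\varepsilon\le c\log\log n$. For every sequence of $\varepsilon$-edge LDP protocols and independent uniform vertices $j,j'$,*
$$\mathbb E\,\big|\mathbb E[\sigma_j\sigma_{j'}\mid\tau,j,j']\big|\to0 .$$

Thus $\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2\to0$ for every estimator. Likewise, no estimator of the latent inner products $1+\gamma\sigma_u\sigma_v$ asymptotically beats the constant $1$ in mean squared error.

The proof follows the posterior bias, or *field*, of each label. Before recovery is possible, the fields must grow through order $\log n$ geometric scales. A field changes appreciably only when its own vertex speaks. When $d\gamma^4<1$, the fields cannot concentrate on a small set of vertices, whatever the protocol does. Each scale therefore costs a constant amount of information per vertex, while privacy allows only $O(1+\varepsilon)$ in total.

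### 3.3 A relay protocol

When $d\gamma^4>1$, the signal can be amplified inside a small set. Take two sets of roots, and grow balls of radius $\ell$ that cover a small fraction $f$ of the graph. Each root is joined to the other set by about $fd^\ell$ paths, each carrying correlation about $\gamma^{2\ell}$. Summing along these paths multiplies the signal-to-noise ratio by about $f(d\gamma^4)^\ell$.

With $\ell$ of order $\log\log n$, we can take $f=\log^{-3}n$ and use fresh vertices in every iteration. Messages then need only polylogarithmic alphabets and reliability, which costs $\varepsilon=O(\log\log n)$.

Let $\ell$ be the least integer with $(d\gamma^4)^\ell\ge\log^{12}n$. For a large constant $C_0$, set
$$N=2\Big\lfloor \frac{n}{2d^\ell\log^3n}\Big\rfloor,\quad D=\frac{d^{2\ell+1}N}{n},\quad B=\frac{D|\gamma|^{2\ell+1}}{4\log n},\quad \Pi=d^{2\ell+1}\log^3n,\quad\delta=\Pi^{-C_0}.$$
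Choose a prime $Q\in(2\Pi,4\Pi]$, and let $T$ be the largest integer with $(\log n)^T\sqrt N\le\delta^2n$. Fix $\theta>0$ and an integer $K$ with $\theta^2d<1<\theta d(1-1/K)|\gamma|$, and then large constants $b,C_1$.

To *report* a symbol means to publish it with probability $1-\delta$. Otherwise an *error* occurs, and a uniform symbol from the same alphabet is published. Below, $Z$ always denotes a fresh standard Laplace variable.

**Algorithm 1 (Private relay).** Choose a uniform $N$-set $R$ and a uniform $x\in\{\pm1\}^R$ with sum zero. Let the *pool* be $\Omega=[n]\setminus R$. Repeat Steps 1–3 $T$ times, aborting if the pool runs out.

1. *Grow layers.* Remove a uniform $N$-set $R'$ from $\Omega$. Put $L_0=R$ and $L_0'=R'$. Build $L_1,\dots,L_\ell$ and then $L'_1,\dots,L'_\ell$ as follows. Each pool vertex reports whether it has a neighbour in the previous layer. Those reporting yes form the new layer and leave the pool. Only odd-numbered vertices are asked for $L_1$, and only even-numbered ones for $L_1'$.
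2. *Relay.* Follow the order $L_0,\dots,L_\ell,L'_\ell,\dots,L'_0$, starting from the values $x$. Each vertex reports the sum modulo $Q$ of the published values of its neighbours in the preceding layer. Let $\hat W_v\in(-Q/2,Q/2)$ be the value published by $v\in R'$.
3. *Round.* Draw independent signs $x'_v$ with mean $(\hat W_v/B)\mathbf 1\{|\hat W_v|\le B/\log n\}$. Flip a uniformly chosen subset of the majority sign to make their sum zero. Replace $(R,x)$ by $(R',x')$.

Then finish as follows.

4. *Spread.* Give each pool vertex a public uniform colour $\chi(v)\in[K]$. It publishes $\operatorname{sgn}(Z+\mathbf 1\{v\text{ odd}\}\sum_{u\in A_v\cap R}x_u)$, which serves as $X^0_{v,c}$ for every colour $c$. For $1\le t\le t_*=\lceil C_1\log\log n\rceil$ and each $c$, it publishes
$$X^t_{v,c}=\operatorname{clip}_{[-b,b]}\Big(Z+\theta\operatorname{sgn}(\gamma)\sum_{k\in A_v\cap\Omega,\ \chi(k)\ne c}X^{t-1}_{k,\chi(v)}\Big).$$
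5. Output random signs $\hat\sigma_v$ with mean $X^{t_*}_{v,1}/b$ on $\Omega$ and mean zero elsewhere.

**Theorem 3.** *If $d\gamma^4>1$, Algorithm 1 is $O(\log\log n)$-edge LDP, uses $O(\log n)$ rounds, and achieves weak recovery.*

## 4 Conclusion

At bounded degree, the value of interaction depends on whether $d\gamma^4$ exceeds one. Below that threshold it saves at most a constant factor in the budget. Above it the saving is exponential. The critical case $d\gamma^4=1$, the leading constants, approximate privacy and general latent distributions are not settled here.

# Appendix

## A Auxiliary Results

### A.1 Cited inequalities

Let $M$ be a finite martingale with $M_0=0$, final value $M_\infty$ and quadratic variation $[M]=\sum_t(\Delta M_t)^2$.

- **(F1)** For $p>1$, $\mathbb E\max_t|M_t|^p+\mathbb E[M]^{p/2}\le C_p\mathbb E|M_\infty|^p$ (Doob; [21]).
- **(F2)** If $\Phi\ge0$ is even and convex, with $\Phi(0)=0$ and $\Phi(2x)\le64\Phi(x)$, then $\mathbb E\Phi(M_\infty)\le C\,\mathbb E\Phi([M]^{1/2})$ [22].
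- **(F3)** For predictable $e_t\in\{0,1\}$, $\mathbb P(|\sum_te_t\Delta M_t|>u)\le C\,\mathbb E|M_\infty|/u$ [21].
- **(F4)** Let $\pi$ be a uniform permutation and $|a_{uv}|\le a$. If $\sum_ua_{u\pi(u)}$ has variance $s^2>0$, it is within Kolmogorov distance $Ca/s$ of the normal law with the same mean and variance [23].
- **(F5)** If $\Gamma\sim G(n,m/n)$ and $m\ge\log n$, then $\|\Gamma-\frac mn\mathbf 1\mathbf 1^\top\|\le C\sqrt m$ with probability $1-O(1/n)$ [24].

### A.2 Properties of the sparse graph

**Lemma 4.**

*(a) If $|\sum_v\sigma_v|\le n^{2/3}$ and $a\le\log n$, then $\mathbb E[\exp(c\Delta_a(u)/d^a)\mid\sigma]\le C$.*

*(b) With probability $1-O(n^{-1/4})$, every set of $s\le n/(ed)^2$ vertices spans at most $s+Cs/\log(n/s)$ edges.*

*Proof.* (a) Put $d_1=d(1+n^{-1/3})$. Given the earlier spheres, $\Delta_{a+1}$ is a sum of independent Bernoulli variables with total mean at most $d_1\Delta_a$. Hence $\mathbb Ee^{x\Delta_{a+1}}\le\mathbb Ee^{d_1x(1+x)\Delta_a}$ for $0\le x\le1$. Iterate downwards from $x=cd_1^{-a}$. The successive values of $x$ grow geometrically, so the product of the factors $1+x$ stays bounded.

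(b) Some $s$-set spans $k\ge s$ edges with probability at most
$$(en/s)^s(eds/n)^k\le(e^2d)^s(s/n)^{(k-s)/2}.$$
A violation has $k-s\ge\max\{1,Cs/\log(n/s)\}$. For large $C$ the bound is then at most $2^{-s}(s/n)^{1/4}$. Sum over $s$. ∎

Let $\mathcal E$ be the event that (b) holds and $|\sum_v\sigma_v|\le n^{2/3}$. Put $\varphi(x)=\min(x^3,x)$.

**Lemma 5.** *Suppose $d\gamma^4<1$. For every sufficiently small $c_1>0$ there are $c,C,\lambda_0>0$ with the following property. Let $\lambda_0\le\lambda\le n^{1/100}$ and $\ell=\lfloor c_1\log\lambda\rfloor$. Let $Y\ge0$ be any random vector, possibly dependent on $A$, with $\sum_kY_k^2\le2n$. Then $z_j=\gamma^{2\ell}\sum_{k:\operatorname{dist}(j,k)=\ell}Y_k$ satisfies*
$$\mathbb E\Big[\mathbf 1_{\mathcal E}\,\frac1n\sum_j|A_j|\,\varphi(z_j/\lambda)\Big]\le C\lambda^{-2-c}.$$

*Proof.* Take $c_1$ small enough that $d^\ell\le\lambda^{1/50}$. Call $u$ a *hub* if $\Delta_a(u)>d^a\log^2\lambda$ for some $a\le\ell$. Call $j$ *regular* if no hub is within distance $\ell$.

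*Irregular vertices.* By $\varphi(x)\le x$ and Cauchy–Schwarz, they contribute at most
$$\Big(\frac2n\sum_{u\text{ hub}}|\operatorname{Ball}(u,3\ell+1)|^5\Big)^{1/2}.$$
By Lemma 4(a), a vertex is a hub with probability at most $C\ell e^{-c\log^2\lambda}$, and the ball size has tenth moment at most $Cd^{30\ell}$. The expected contribution is therefore $O(\lambda^{-3})$.

*Regular vertices.* Let $J$ be a set of at most $n\lambda^{-1/10}$ regular vertices. Its $\ell$-neighbourhood $W$ has size at most $n\lambda^{-1/20}$. On $\mathcal E$, every subset of $W$ spans at most $1+\eta$ edges per vertex, where $\eta=C/\log\lambda$. For small $c_1$ we have $\ell\eta\le1/2$.

By Hall's theorem, each edge in $W$ can divide mass $1/(1+\eta)$ between its endpoints so that no vertex receives more than one. This fractional matching of edges to vertices is a mixture of matchings. It gives a random partial orientation with out-degrees at most one, in which each edge is oriented with probability at least $1-\eta$.

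A fixed geodesic of length $\ell$ from $j\in J$ to $k$ is fully oriented with probability at least $1/2$. In that case it has the form $j\to\cdots\to u\leftarrow\cdots\leftarrow k$. Let $a$ be the position of $u$ on it.

Fix the orientation and $a$. Each of $j$ and $k$ determines $u$. Since $u$ is not a hub, it corresponds to at most $d^a\log^2\lambda$ vertices $j$ and at most $d^{\ell-a}\log^2\lambda$ vertices $k$. Applying Cauchy–Schwarz, summing over $a$ and averaging over orientations gives
$$\sum_{j\in J}z_j\le2(\ell+1)\gamma^{2\ell}\big(|J|\,d^\ell\log^4\lambda\big)^{1/2}(2n)^{1/2}.$$
So if $z_j>x$ throughout $J$, then $|J|\le\rho n/x^2$, where
$$\rho=8(\ell+1)^2(d\gamma^4)^\ell\log^4\lambda\le\lambda^{-c}.$$
For $x\ge\lambda^{1/10}$, this bound is smaller than $\lfloor n\lambda^{-1/10}\rfloor$. It therefore applies to the set of all regular $j$ with $z_j>x$. Since $\int_0^\infty\varphi'(s)s^{-2}ds=4$, regular vertices contribute at most $d\log^2\lambda\,(\lambda^{-2.7}+4\rho\lambda^{-2})$. ∎

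## B Proofs

### B.1 Proof of Theorem 2

Steps 1–3 define the fields and describe the local posterior. Step 4 shows that the fields are spread out when $d\gamma^4<1$. Step 5 shows that their growth costs information. Step 6 is a weaker substitute for Step 4 that holds for all $\gamma$. Step 7 concludes.

Throughout, $\Lambda$ denotes a quantity of the form $Ce^{C\varepsilon}$, which may change between lines. In both cases $\Lambda=n^{o(1)}$. Put $m=\lfloor n^{1/5}\rfloor$. A *scale* is a number $\alpha\in[m^{-1/100},m^{-1/200}]$.

**Step 1: Fields.** Generate $A$ in two stages. Draw $\Gamma\sim G(n,m/n)$ independently of $\sigma$, and keep each of its edges $uv$ with probability $\frac dm(1+\gamma\sigma_u\sigma_v)$. Also draw $m$ independent uniform vertices, called *probes*. The protocol sees only $A$.

For $i\in\Gamma_j$ and $s=\pm1$, let $S'$ contain each $k\in\Gamma_j\setminus\{i\}$ independently with probability $\frac dm(1+\gamma s\sigma_k)$. Define
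$$Z^s_{j\to i}(t)=\mathbb E_{S'}\Big[q_j^t(S'\cup\{i\})\prod_{k\in S'}r^t_{kj}(A_k\setminus\{j\})\Big],\qquad H_{j\to i}=\frac{Z^+_{j\to i}-Z^-_{j\to i}}{Z^+_{j\to i}+Z^-_{j\to i}}.$$
Note that $H_{j\to i}(0)=0$.

Under $\mathbb P_e$, let $(j,i)$ be a uniform ordered pair conditioned to be an edge of $A$. Thus $\mathbb E_ef$ is the expected sum of $f$ over directed edges, divided by $(n-1)d$. Write $S=A_j\setminus\{i\}$ and $J=\Gamma_j\setminus\{i\}$.

To *hide* a set $U$ means to condition on $j,i,\Gamma$, the probes, the labels outside $U$, the edges with no endpoint in $U$, and $\tau_t$. Let $\mathcal G_t$ be the filtration that hides $\{j\}$. By Bayes' rule, $\mathbb P_e(\sigma_j=s\mid\mathcal G_t)\propto(1+\gamma s\sigma_i)Z^s_{j\to i}(t)$. For $\xi=(\sigma_j-\gamma\sigma_i)/(1-\gamma^2)$, this gives
$$h_t:=\mathbb E_e[\xi\mid\mathcal G_t]=\frac{H_{j\to i}(t)}{1+\gamma\sigma_iH_{j\to i}(t)}.$$
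So $h$ is a bounded martingale and a bi-Lipschitz function of $H_{j\to i}$.

Call $(\sigma_k,A_k\setminus\{j\})$ the *block* of $k\in J$. The event $k\in S'$ has probability at most $2d/m$ and changes the integrand by a factor in $[e^{-2\varepsilon},e^{2\varepsilon}]$. Hence
$$\text{changing one block changes }h_t\text{ by at most }\Lambda/m,\qquad\mathbb P_e(k\in S\mid\mathcal G_t)\le\Lambda/m.\tag{1}$$

**Step 2: A clock.** Put
$$y_{j\to i}(t)=\max_{s\le t}H_{j\to i}(s)^2+\sum_{s\le t}(\Delta H_{j\to i}(s))^2,\qquad V_j(t)=\sum_{i\in A_j}y_{j\to i}(t)^2 .$$
Let $V$ be the average of $V_j$ over all vertices, and $\hat V$ its average over the probes. By (F1), $y$ has bounded moments of every order under $\mathbb P_e$. Hence $\mathbb EV^2\le C$. Moreover, outside probability $O(n^{-10})$, all $V_j\le m^{1/10}$ and all $\Gamma$-degrees are at most $2m$.

A message affects only the terms of its speaker and the speaker's $\Gamma$-neighbours, so $V$ then has jumps of at most $1/m$. Both $V$ and $\hat V$ are nondecreasing, and the probes are independent of everything else. Apply Hoeffding's inequality at the times when $V$ crosses multiples of $1/m$, and at the final time. This gives $\sup_t|\hat V-V|\le m^{-1/4}$ outside probability $O(n^{-10})$.

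Say that $\alpha$ is *reached* if $\hat V$ ever attains $\alpha^2$. Let $T_\alpha$ be the first such time, or the final time if there is none. Outside probability $O(n^{-10})$,
$$V(T_\alpha)\le2\alpha^2,\qquad\text{and}\qquad V(T_\alpha)\ge\alpha^2/2\ \text{ if }\alpha\text{ is reached}.\tag{2}$$
In particular $\mathbb EV(T_\alpha)\le C\alpha^2$ and $\mathbb E_eh_{T_\alpha}^2\le C\alpha$.

If no probe is within $\Gamma$-distance 2 of a hidden set, then $\hat V$ is adapted to the corresponding filtration, and $T_\alpha$ is a stopping time. For $\{j\}$ this fails with probability $O(1/m)$. Thus, for fixed $p>0$ and large $n$, (2) and (F1) give
$$\mathbb P(\alpha\text{ is reached})\ge p\quad\Longrightarrow\quad\mathbb E_eh_{T_\alpha}^4\ge cp\alpha^2.\tag{3}$$

**Step 3: The posterior on a tree.** Let $\ell\ge1$ satisfy $d^\ell\le m^{1/20}$. In $A-i$, let $I$ be the set of vertices at distance less than $\ell$ from $j$, and $L$ the set at distance exactly $\ell$. Let $\mathcal F^\ell_t$ hide $U=I\cup L$ but reveal the lists $A_v$ for $v\in I$. Call the exploration *clean* if:

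- $|U|\le m^{1/10}$;
- the edges of $\Gamma$ meeting $U$ form a tree;
- no probe is within $\Gamma$-distance 2 of $U$;
- $|\sum_{w\in\Gamma_v\setminus A_v}\sigma_w|\le m^{2/3}$ for all $v\in I$.

This event is $\mathcal F_0^\ell$-measurable and fails with probability $O(m^{-1/2})$. The first and last conditions follow from Lemma 4(a) and Hoeffding's inequality. Given the first, the other two fail with probability $O(m^{1/5}m^3/n)$ by a union bound.

On the clean event, the unrevealed edges of different leaves go to disjoint sets. Write $k^-$ for the parent of a leaf $k$. Summing over these edges gives
$$\mathbb P_e(\sigma_U=s\mid\mathcal F^\ell_t)\propto(1+\gamma s_j\sigma_i)\prod_{uv\in A[U]}(1+\gamma s_us_v)\prod_{v\in I}e^{b_vs_v}\prod_{k\in L}\big(1+s_kH_{k\to k^-}(t)\big).$$
The constants $b_v=O(m^{-1/3})$ come from the absent edges at $v$.

The half log-odds of a vertex in this tree is computed by passing $x\mapsto\operatorname{artanh}(\gamma\tanh x)$ upwards. This map is $|\gamma|$-Lipschitz, and the leaf message $\operatorname{artanh}(\gamma H)$ is Lipschitz in $H$. Each protocol message changes at most one leaf field. Therefore, on the clean event, the martingale $X_t^\ell=\mathbb E_e[\xi\mid\mathcal F_t^\ell]$ satisfies
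$$|X^\ell_0|\le Cm^{-1/5},\qquad[X^\ell-X_0^\ell]_t\le C\gamma^{2\ell}\sum_{k\in L}y_{k\to k^-}(t),\qquad|X^\ell_t-X^\ell_0|\le C\sum_{k\in L}|H_{k\to k^-}(t)|.\tag{4}$$

**Step 4: Fields are spread out when $d\gamma^4<1$.** Write $T=T_\alpha$. We show that
$$\mathbb P_e(h_T^2>\lambda\alpha)\le C\lambda^{-2-c}\qquad(\lambda\ge1).\tag{5}$$
Since $h$ is bounded, we may assume $\lambda_0\le\lambda\le C/\alpha$. Take $\ell$ from Lemma 5. Define $\Phi_1$ by $\Phi_1''(x)=\min(x^4,1)$ and $\Phi_1(0)=\Phi_1'(0)=0$, and put $\Phi(x)=\Phi_1(x/\sqrt{\lambda\alpha})$. Then $\Phi$ satisfies (F2), $\Phi''\le1/\alpha$, and $\Phi(x)\asymp\varphi(x^2/(\lambda\alpha))$.

On the clean event, the only blocks unknown to $\mathcal F^\ell$ belong to the children of $j$. By (1), $h$ is within $\Lambda|U|/m$ of an $\mathcal F^\ell$-adapted process. Evaluate $\mathbb E_e[\Phi'(h_T)\xi]$ once by conditioning on $\mathcal G_T$ and once by conditioning on $\mathcal F_T^\ell$. This yields
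$$\mathbb E_e\big[\Phi'(h_T)(X^\ell_T-h_T)\big]=O(m^{-1/2}/\alpha).$$
By convexity, $\mathbb E_e\Phi(h_T)\le\mathbb E_e\Phi(X_T^\ell)+O(m^{-1/2}/\alpha)$. Now (F2) and (4) give
$$\mathbb P_e(h_T^2>\lambda\alpha)\le C\,\mathbb E_e\Big[\mathbf 1_{\rm clean}\,\varphi\Big(\frac{\gamma^{2\ell}}{\lambda\alpha}\sum_{k\in L}y_{k\to k^-}(T)\Big)\Big]+O(m^{-1/5}/\alpha).$$

Within the same error, we may restrict to the event that $\mathcal E$ and (2) hold and the radius-$\ell$ ball of $j$ in $A$ is a tree. The leaves are then at distance exactly $\ell$ in $A$. Apply Lemma 5 with $Y_k=\max_{w\in A_k}y_{k\to w}(T)/\alpha$, setting $Y=0$ if (2) fails. Since $m^{-1/5}/\alpha=O(\lambda^{-3})$, this proves (5).

By (5), $h_T^4/\alpha^2$ is uniformly integrable. Together with (3), this gives a constant $\eta_0=\eta_0(p)>0$ such that
$$\mathbb P(\alpha\text{ is reached})\ge p\quad\Longrightarrow\quad\mathbb P_e(|h_{T_\alpha}|\ge\eta_0\sqrt\alpha)\ge\eta_0.\tag{6}$$

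**Step 5: Growth costs information.** Let $\mathcal K_t\subset\mathcal G_t$ hide $\{j\}\cup J$, and let $\mu_t$ be the law of $S$ given $\mathcal K_t$. The chain rule for mutual information gives
$$\mathbb E_e\sum_t\mathrm{KL}(\mu_t\|\mu_{t-1})\le\mathrm I(S;\mathcal G_0\mid\mathcal K_0)+\mathrm I(S;\tau\mid\mathcal G_0)\le C(1+\varepsilon).\tag{7}$$
For the first term, compare the law of $S$ given all labels with independent inclusion at rate $d/m$. For the second, deleting the edges from $j$ to $S$ changes the log-likelihood of $\tau$ by at most $2\varepsilon|S|$.

Let $\alpha$ and $\alpha'=\eta^3\alpha$ be scales, where $\eta<1$. Put $T=T_\alpha$ and $T'=T_{\alpha'}$. Let $\mathcal I$ be the part of the left side of (7) with $T'<t\le T$. We claim that
$$\mathbb P_e(|h_T|>5\eta\sqrt\alpha)\le C\eta+2\mathcal I/\eta^6.\tag{8}$$

Work on the event $\mathcal E'$ that $|J|\le2m$, the $\Gamma$-edges meeting $\{j\}\cup J$ form a tree, and no probe is within $\Gamma$-distance 2 of this set. It is $\mathcal K_0$-measurable and has probability $1-O(1/m)$. Put $g_t=\mathbb E_e[\xi\mid\mathcal K_t]$.

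*(i) Replacing $h$ by $g$.* Given $\mathcal K_T$ and $(\sigma_j,S)$, the blocks are independent. By (1) and the Efron–Stein inequality, $h_T$ has conditional variance at most $\Lambda/m$. For $k\notin S$, the law of block $k$ depends on $(\sigma_j,S)$ only through the factor $1-\frac dm(1+\gamma\sigma_j\sigma_k)$. So the conditional mean of $h_T$ is within $\Lambda(|S|+1)/m$ of its value at $(+,\emptyset)$, which is $\mathcal K_T$-measurable. Since $g_T=\mathbb E_e[h_T\mid\mathcal K_T]$,
$$\mathbb E_e(h_T-g_T)^2\le\Lambda/m.\tag{9}$$

*(ii) Messages from other vertices.* For $k\in J$, put $\zeta_k^{s,1}=Z^s_{k\to j}$. Let $\zeta_k^{s,0}$ be the same expression with $j$ omitted from the argument of $q_k$. Put $\bar\zeta_k=(\zeta_k^{+,0}+\zeta_k^{-,0})/2$ and $w_k=(\zeta_k^{s,e}/\bar\zeta_k)_{s,e}\in[0,\Lambda]^4$. The posterior weight of $(\sigma_j,S)$ is
$$(1+\gamma\sigma_j\sigma_i)\,q_j(S\cup\{i\})\prod_{k\in S}\sum_{s=\pm1}\tfrac{d}{2m}(1+\gamma s\sigma_j)w_k^{s,1}\prod_{k\in J\setminus S}\Big(1-\sum_{s=\pm1}\tfrac d{2m}(1+\gamma s\sigma_j)w_k^{s,0}\Big).$$
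After summing over $S$, its dependence on one $w_k$ is a factor $1+\langle\beta,w_k\rangle/m$, where $\|\beta\|\le\Lambda$ and $\beta$ does not involve $w_k$. A message not sent by $j$ changes at most one $w_k$. At such a step, $|\Delta g|\le\Lambda\|\Delta w_k\|/m$.

Now condition also on $(\sigma_j,S)$. Let $\zeta_k^*$ be the average of $\zeta_k^{\sigma_k,A_{jk}}$ over the time-zero conditional law of $\sigma_k$. The ratios $\zeta_k^{s,e}/\zeta_k^*$ are likelihood ratios, hence martingales. They are bounded by $\Lambda$ because $|\gamma|<1$. Since $\bar\zeta_k/\zeta_k^*\ge1/\Lambda$, the vector $w_k$ is a $\Lambda$-Lipschitz function of them, and $\mathbb E_e\sum_t\|\Delta w_k\|^2\le\Lambda$.

The speaker is predictable. The increments of $g$ at other vertices' messages therefore form a martingale, with second moment at most $\Lambda/m$.

*(iii) Messages from $j$.* Let $M_t(S)=\mathbb E_e[\xi\mid\mathcal K_t,S]$, so that $g_t=\sum_S\mu_t(S)M_t(S)$. Each summand is a $\mathcal K$-martingale, and $M_t(S)$ does not change when $j$ speaks. The filtration $\mathcal F^1$ contains $\mathcal K$ and $S$. By Doob's inequality, (4), Cauchy–Schwarz and (2),
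$$\mathbb E_e\max_{t\le T}M_t^2\le C\,\mathbb E_e\sum_{k\in S}y_{k\to j}(T)+Cm^{-2/5}\le C\alpha.$$

Put $b=\sqrt\alpha/\eta^2$, and let $\nu(S)$ be the first time that $|M_t(S)|>b$. Split each increment of $g$ into the terms with $t\le\nu(S)$ and those with $t>\nu(S)$.

When $j$ speaks, the first part is at most $b\|\mu_t-\mu_{t-1}\|_1$ in absolute value. By orthogonality and Pinsker's inequality, its sum over the messages of $j$ in $(T',T]$ has second moment at most $2b^2\mathcal I$.

The second part, summed over all $t\le T$, is a martingale whose final value has $L^1$ norm at most
$$\mathbb E_e\big[\mathbf 1\{\nu<T\}(|M_T|+|M_\nu|)\big]\le C\alpha/b.$$
By (F3), its sum over the messages of $j$ in $(T',T]$ exceeds $u$ in absolute value with probability at most $C\alpha/(bu)$.

Finally, $\mathbb E_eg_{T'}^2\le C\alpha'$. Combining these estimates gives
$$\mathbb P_e(|h_T|>5u)\le\frac{\Lambda}{mu^2}+\frac{C\alpha'}{u^2}+\frac{2b^2\mathcal I}{u^2}+\frac{C\alpha}{bu}.$$
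Taking $u=\eta\sqrt\alpha$ proves (8).

**Step 6: A substitute for Step 4.** We show that, for every $\gamma$, (6) holds with $\eta_0=c(p)/\Lambda$. Evaluate all fields at $T_\alpha$. Put $a_j=m^{-1}\sum_{k\in\Gamma_j}|H_{k\to j}|$, and let $\bar a$ be the average of the $a_j$.

On $\mathcal E'$, the fields $H_{k\to j}$ for $k\in J$ are $\mathcal K$-measurable, and $g=\mathbb E_e[X^1\mid\mathcal K]$. Hence (1), (4) and (9) give
$$\mathbb E_e\Big(|H_{j\to i}|-\frac\Lambda m\sum_{k\in J}|H_{k\to j}|\Big)_+\le\Lambda m^{-1/5}.\tag{10}$$

On $\mathcal E'$, neither these fields nor $T_\alpha$ involves the entry $A_{ji}$. Given everything else, including $\tau$, an edge of $\Gamma$ belongs to $A$ with probability at least $1/(\Lambda m)$. So (10) also holds for a uniform edge of $\Gamma$, at the cost of a factor $\Lambda$. The same comparison gives $\mathbb E\bar a\le\Lambda\sqrt\alpha$.

Summing this version of (10) over edges into $j$ shows that $a_j\le\Lambda(\Gamma a)_j/m$, up to an error of mean $\Lambda m^{-1/5}$. By (F5), $(\Gamma a)_j/m$ is within $Cm^{-1/2}$ of $\bar a$ in root mean square. Insert this into (10), using Cauchy–Schwarz for the degree weighting. We get
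$$\mathbb E_e(|h|-\Lambda\bar a)_+\le\Lambda m^{-1/10}.$$

For $\kappa\ge1$, the event $\bar a>\kappa\sqrt\alpha$ has probability at most $\Lambda/\kappa$. On that event use (2), and on its complement use the last display. This gives
$$\mathbb E_eh^4\le\Lambda\alpha^2/\kappa+(\Lambda\kappa\sqrt\alpha)^3\,\mathbb E_e|h|+\Lambda m^{-1/10}.$$
Take $\kappa$ to be a large multiple of $\Lambda/p$. Then (3) implies $\mathbb E_e|h|\ge c(p)\sqrt\alpha/\Lambda$. Since $\mathbb E_eh^2\le C\alpha$, the Paley–Zygmund inequality proves the claim.

**Step 7: Conclusion.** Suppose that, along a subsequence, the largest scale is reached with probability at least $p>0$. Then (6) holds at every scale. Take $\eta=c\eta_0$ with $c$ small. By (8), each window $(T_{\eta^3\alpha},T_\alpha]$ has $\mathcal I\ge c\eta_0^7$. There are at least $c\eta_0\log n$ disjoint windows. By (7),
$$1+\varepsilon\ge c\eta_0^8\log n.$$
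In case (a), $\eta_0$ is constant, which contradicts $\varepsilon=o(\log n)$. In case (b), $\eta_0=c(p)e^{-C\varepsilon}$, which is a contradiction when the constant in (b) is small enough.

So the largest scale is reached with probability $o(1)$. By (2) and $\mathbb EV^2\le C$, the final value of $V$ tends to zero in mean.

Repeat Step 3 with $\ell=1$, for a uniform vertex $j$ with no distinguished neighbour $i$. At the final time this gives
$$\mathbb E\big|\mathbb E[\sigma_j\mid\mathcal F^1]\big|\le C\,\mathbb E\sum_{k\in A_j}|H_{k\to j}|+o(1)\le C(\mathbb EV)^{1/4}+o(1)\to0.$$
The conditioning includes $\tau$. It also includes $\sigma_{j'}$ unless $j'\in\{j\}\cup A_j$, which has probability $O(1/n)$. The theorem follows. ∎

### B.2 Proof of Theorem 3

We use the parameters of Section 3.3. The quantities $\Pi$, $Q$ and $1/\delta$ are polylogarithmic in $n$, and $T=O(\log n/\log\log n)$. The number of rounds is $O(T\ell+t_*)=O(\log n)$.

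**Step 1: Privacy.** Fix any transcript. A vertex $k$ belongs to at most two layers, so it affects at most four reports by any given $v$. Each report has likelihood ratio at most $Q/\delta$. The spreading stage costs at most $1+Kbt_*$ by the Laplace mechanism. Thus
$$\varepsilon\le4\log(Q/\delta)+1+Kbt_*=O(\log\log n).$$

**Step 2: The layers.** Condition on $\sigma$, and reveal pairs only when the algorithm examines them. At the start of an iteration, pairs inside $\Omega$ and pairs between $R$ and the odd pool vertices are unexamined. Each layer is built from fresh pairs, and $L_\ell\times L'_\ell$ is fresh at the relay.

By Lemma 4, with probability $1-o(1)$, every ball of radius $a\le2\ell+1$ has at most $Cd^a\log n$ vertices. Also, any two vertices are joined by at most two simple paths of length at most $2\ell+1$. Each vertex then starts at most $\Pi$ such paths. The estimates below hold in all iterations with probability $1-o(1)$, by Bernstein's inequality and a union bound.

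*Sizes.* We have $|L_{a+1}|\le d(1+n^{-1/3})|L_a|+2\delta n$, so $|L_a|\le2Nd^a$. The same holds for $L'_a$. In total, $O(n/\log^2n)$ vertices leave the pool.

*Balance.* Let $\beta(W)$ be the sum, over the two parity classes, of the absolute label sum of $W$ in that class. We show by induction that $\beta(\Omega)\le n^{0.7}$. Initially $\beta(\Omega)\le n^{0.6}$.

The probabilities that a positive and a negative vertex have a neighbour in $L_a$ differ by at most $2d\beta(L_a)/n$. Each is at most $CNd^a/n$. Under the induction hypothesis, therefore,
$$\beta(L_{a+1})\le d\beta(L_a)+CNd^an^{-0.3}+n^{0.6},\qquad\beta(L_0)\le CNn^{-0.3}+n^{0.6},$$
and likewise for $L'_a$. The sum over all layers and iterations is at most $CT\ell d^\ell(Nn^{-0.3}+n^{0.6})=o(n^{0.7})$. This closes the induction.

*Signal.* Let $c_{vu}$ count the paths from $u\in R$ to $v\in R'$ that follow the relay order. For $w\in L_a$, let $s_w$ be the sum of $\sigma_u$ over layered paths from $u\in R$ to $w$. Put $P_a=\sum_{L_a}\sigma_ws_w$ and $\tilde P_a=\sum_{L_a}s_w$. If $f_an$ vertices are asked for $L_{a+1}$, then
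$$P_{a+1}=d\gamma f_aP_a+O(\delta\Pi n),\qquad\tilde P_{a+1}=df_a\tilde P_a+O(\delta\Pi n).$$
The error covers false reports, pool imbalance and sampling fluctuations. Here $f_0=\frac12-O(\log^{-2}n)$, and $f_a=1-O(\log^{-2}n)$ for $a\ge1$. Also $P_0=N$ and $|\tilde P_0|\le n^{0.7}$.

The primed layers satisfy the same relations. Given both families, $\sum_{u,v}\sigma_u\sigma_vc_{vu}$ has mean $\frac dn(\tilde P_\ell\tilde P'_\ell+\gamma P_\ell P'_\ell)$ and fluctuation at most $n^{0.6}$. For large $C_0$, it follows that
$$\frac1N\sum_{u,v}\sigma_u\sigma_vc_{vu}=\operatorname{sgn}(\gamma)\,B\log n\,\big(1+O(1/\log n)\big).\tag{11}$$

*Row sums.* Consider the radius-$2\ell$ ball of $v$ in the pool at the start of the iteration. It is independent of the edges from $R$ to odd pool vertices. A Chernoff bound and $c_{vu}\le2$ give
$$\sum_uc_{vu}^2\le CD\log n\qquad\text{for all }v\in R'.\tag{12}$$

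**Step 3: One relay.** Let $\Psi=\sum_R\sigma_ux_u$, and suppose $|\Psi|\le\delta n$. Call the layers, the edges between consecutive layers and the locations of errors the *structure* of the iteration.

Given the past, the law of the structure does not depend on $x$. It is invariant under permutations of $R$ that preserve labels. We may therefore fix the structure and permute $x$ uniformly within each label class. The sums of $x$ over the two classes are $\pm\Psi/2$.

The sum $W_v=\sum_uc_{vu}x_u$ then has mean $O(\Pi|\Psi|/N)=O(1)$. Randomly permuted values are negatively associated, so Hoeffding's inequality applies. By (12), outside probability $O(1/n)$,
$$\max_v|W_v|\le C\sqrt D\log n\le B/\log n.$$
The last inequality uses $D\gamma^{4\ell+2}\ge c\log^9n$, which is where $d\gamma^4>1$ enters.

If no relay error lies on a path into $v$, then $\hat W_v=W_v$. Otherwise call $v$ *corrupted*, and take such an error in the latest possible layer. Its uniform symbol enters $\hat W_v$ with a multiplicity between $1$ and $\Pi<Q$. Since $Q$ is prime, $\hat W_v$ is uniform, and $x'_v$ has mean zero. At most $2\delta n\Pi$ roots are corrupted, and at most $2\delta n\Pi^2\le N$ pairs of roots share an error.

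Let $\bar\sigma$ be the mean label on $R'$, and put
$$c_u=\sum_{v\text{ uncorrupted}}(\sigma_v-\bar\sigma)c_{vu},\qquad|c_u|\le2\Pi.$$
Before balancing, $\sum_v(\sigma_v-\bar\sigma)x_v'$ equals $B^{-1}\sum_uc_ux_u$ plus centred noise of variance $O(N)$. Balancing flips a fraction $\phi=O(1/\log n)$ of the majority. It multiplies this sum by $1-\phi$ in conditional expectation and adds variance $O(N)$. After balancing, the sum is the new overlap $\Psi'$.

Under the random permutation, $\sum_uc_ux_u$ has mean $\Psi(\bar c_+-\bar c_-)/2$, where $\bar c_\pm$ are the class averages of $c_u$. By (11) and the bounds on imbalance and corruption,
$$\Psi'=(1-\phi)(G\Psi+\zeta)+\zeta',\qquad|G|=\big(1+O(1/\log n)\big)\log n.\tag{13}$$
Here $G$ is determined by the structure and $\mathbb E\zeta'^2=O(N)$. The term $\zeta$ is a sum of two independent centred permutation statistics with summands $O(\Pi)$, so $\mathbb E\zeta^2=O(\Pi^2N)$.

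**Step 4: Amplification.** With probability $1-o(1)$, the initial overlap satisfies $\sqrt N/\log^{1/4}n\le|\Psi_0|\le\Pi\sqrt N$.

We first check that $\zeta$ rarely cancels the signal. For $|z|\ge\sqrt N$ and $\eta=3/\sqrt{\log n}$, we claim
$$\mathbb P(|z+\zeta|\le\eta|z|)=o(1).$$
A component of $\zeta$ with variance at most $\sqrt N$ is $o(\eta|z|)$ in probability. A component with larger variance is asymptotically normal by (F4). A centred normal variable of any variance lies within $2\eta|z|$ of $-z$ with probability $O(\eta)$. This proves the claim.

By (13), each of the first $O(1)$ iterations therefore multiplies $|\Psi|$ by at least $\sqrt{\log n}$, with probability $1-o(1)$. After $O(1)$ iterations, $|\Psi|\ge\Pi^2\sqrt N$.

In every iteration, Chebyshev's inequality gives $|\zeta|+|\zeta'|\le\Pi\sqrt N\log n$ outside probability $O(\log^{-2}n)$. So each later iteration multiplies $|\Psi|$ by $(1+O(1/\log n))\log n$. Consequently
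$$\Pi^{-C}\le\frac{|\Psi_t|}{(\log n)^t\sqrt N}\le\Pi^C\qquad(t\le T),$$
with $C$ independent of $C_0$. For large $C_0$, the definition of $T$ maintains the hypothesis $|\Psi_t|\le\delta n$ and gives $|\Psi_T|\ge\delta^4n$.

**Step 5: Spreading.** The pairs used in this stage are unexamined. The label imbalances of $R$ and of each parity class of $\Omega$ are at most $n^{0.7}$. The colour rule prevents messages from returning along the edge they came from.

Since $t_*=O(\log\log n)$, the computation of $X^{t_*}_{v,1}$ involves only polylogarithmically many vertices. Breadth-first exploration and Poisson approximation couple it, with probability $1-o(1)$, to the same computation on a Galton–Watson tree. The offspring law is Poisson with mean $d_2=d(1-1/K)|\Omega|/n$, and adjacent labels have correlation $\gamma$.

On this tree, the sum in the first message of an odd vertex $v$ is a difference of independent Poisson variables with means $\frac d{2n}(N\pm\gamma\sigma_v\Psi_T)$. So the first messages are independent signs with means $\mu_0\sigma_v$, where $|\mu_0|\ge c|\Psi_T|/n\ge c\delta^4$. By symmetry, assume $\mu_0>0$.

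Let $X_t$ be the round-$t$ message of a positive vertex, with $\mu_t=\mathbb EX_t$ and $v_t=\mathbb EX_t^2$. Define
$$U_\rho=Z+\theta\sum_{k\le\operatorname{Poisson}(d_2)}s_kX_t^{(k)},$$
where the $s_k$ are independent signs of mean $\rho$ and the $X_t^{(k)}$ are independent copies of $X_t$. Then $X_{t+1}$ is distributed as $\operatorname{clip}(U_{|\gamma|})$. By induction, $X_t$ stochastically dominates $-X_t$. Also,
$$v_{t+1}\le\theta^2d\,v_t+d^2\mu_t^2+2.\tag{14}$$

Put $\psi_\rho(x)=\mathbb E\operatorname{clip}(U_\rho+x)$. Then $\psi_0(0)=0$. Differentiating the Poisson intensity and using stochastic domination gives
$$\frac{\partial}{\partial\rho}\psi_\rho(0)=\frac{d_2}2\,\mathbb E\big[\psi_\rho(\theta X_t)-\psi_\rho(-\theta X_t)\big]\ge\theta d_2\mu_t\,\mathbb P\big(|U_\rho|\le(1-\theta)b\big).$$
For large $b$, the last probability is at least $e^{-d}/2$. It is also at least $1-C(1+v_t)/b^2$. Integrate over $0\le\rho\le|\gamma|$, and recall that $\theta d_2|\gamma|$ exceeds one by a constant. We obtain constants $c,\eta>0$ such that:

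- $\mu_{t+1}\ge e^{-d}\mu_t/2$ always;
- $\mu_{t+1}\ge(1+c)\mu_t$ whenever $v_t\le\eta b^2$.

Suppose instead that $v_t>\eta b^2$. Iterate (14), using $\theta^2d<1$ and $\mu_s\le b$. For large $b$, this shows that $\mu_s\ge cb$ in one of the preceding $O(1)$ rounds. The first bound then gives $\mu_{t+1}\ge c_*$ for a constant $c_*>0$.

In all cases $\mu_{t+1}\ge\min\{(1+c)\mu_t,c_*\}$. Since $1/\mu_0$ is at most polylogarithmic, $\mu_{t_*}\ge c_*$ for large $C_1$. The pool contains $(1-o(1))n$ vertices, so $\mathbb E|\langle\hat\sigma,\sigma\rangle|/n\ge c_*/b-o(1)$. ∎
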